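# Directional p-Median is W[1]-Hard in Two Dimensions and APX-Hard in Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the directional p-median problem, n demand points in $\mathbb R^d$ are to be served by p supply points at minimum total distance, and a supply point must be at least as large as the points it serves in each of the first c coordinates. Jackson and Stallmann proved the rectilinear problem NP-complete for $2\le c\le d$. They left open its fixed-parameter tractability, its approximability, and the Euclidean case. We show that for $c\ge2$, under either rectilinear or Euclidean distance, the problem is W[1]-hard with respect to p already in the plane, and APX-hard from dimension three on. For rectilinear distance we complement these results with an exact $n^{O(\sqrt p)}$-time algorithm for $c=d=2$, and with a quasi-polynomial approximation scheme in fixed dimension whenever $c=1$ or $d=2$.

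## 1 Introduction

The continuous p-median problem asks for p supply points, placed anywhere in $\mathbb R^d$, that serve n given demand points at minimum total distance. In the *c-directional* version, a supply point can serve a demand point only if it is at least as large in each of the first c coordinates. This models a provider that offers p service levels and may round a request up but never down. The objective measures the capacity lost to rounding.

Megiddo and Supowit [13] proved the ordinary planar problem NP-hard. Jackson and Stallmann [8] proved the directional rectilinear problem NP-complete for all $2\le c\le d$; see [7] for algorithms and heuristics. They closed by asking whether it is fixed-parameter tractable in p and how well it can be approximated. They also expected their theorem to extend to Euclidean distance.

The closest later work known to us is that of Nagarajan et al. [15] on *container selection*. There $c=d$, and a demand point pays the whole $\ell_1$-norm of its supply point. They give a polynomial-time approximation scheme in every fixed dimension. Their objective exceeds ours by the sum of the norms of the demand points, so the optimal solutions agree but approximation guarantees do not carry over to our problem. For non-directional clustering, W[1]-hardness in the number of centers is known in dimension four when centers come from a prescribed set [5], and in dimension three for continuous k-means [3].

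We strengthen the theorem of Jackson and Stallmann in two ways, each for both distances. For all $2\le c\le d$ the problem is W[1]-hard with respect to p. If moreover $d\ge3$, it is APX-hard. Two algorithms for rectilinear distance indicate the limits of these results. The first solves the case $c=d=2$ in time $n^{O(\sqrt p)}$. The second is a quasi-polynomial approximation scheme for every fixed pair $(c,d)$ not covered by the APX-hardness. We do not obtain a polynomial-time scheme for those pairs.

Our planar reduction encodes Clique on a grid, following Marx [11]. Its new component is a gadget in which one freely placed supply point must choose from an arbitrary prescribed set of positions. The three-dimensional reduction starts from bounded-degree vertex cover, as do the geometric covering reductions of Chan and Grant [4]. The exact algorithm adapts the Voronoi separator method of Marx and Pilipczuk [12], which was applied to clustering in [5]. The approximation scheme uses the shifted dissection of Arora, Raghavan and Rao [2], with extreme supply points in place of portals.

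Section 2 states the problem and the results. Sections 3 and 4 build the two components of the planar reduction, gadgets and links. Section 5 outlines the correctness proof and Section 6 carries it out. Section 7 treats three dimensions, and Sections 8 and 9 give the algorithms.

## 2 Directional p-median in fixed dimension

Fix $1\le c\le d$, and let $\|\cdot\|$ be the rectilinear or the Euclidean norm. We write $x\preceq s$, and say that s *dominates* x, if $x_i\le s_i$ for all $i\le c$. Put

$$\delta(x,s)=\begin{cases}\|s-x\|&\text{if }x\preceq s,\\ \infty&\text{otherwise.}\end{cases}$$

**Problem** (DPM(c,d)). *Given a set X of n points in $\mathbb Q^d$ and an integer $p\le n$, find a set $S\subset\mathbb R^d$ of at most p points minimizing $\sum_{x\in X}\min_{s\in S}\delta(x,s)$.*

The minimum is denoted by OPT. The decision version asks whether $\mathrm{OPT}\le B$ for a given B. Running times omit a factor polynomial in the input length.

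**Theorem 1.** *Let $2\le c\le d$. For either norm, there is a polynomial-time reduction from k-Clique to the decision version of DPM(c,d) with $p\le6k^2$ and polynomially bounded integer coordinates. Hence the problem is strongly NP-hard, and W[1]-hard with respect to p.*

**Theorem 2.** *Let $2\le c\le d$ and $d\ge3$. For either norm, DPM(c,d) is APX-hard. In particular, for some absolute constant $\varepsilon_0>0$ it has no polynomial-time $(1+\varepsilon_0)$-approximation unless P = NP.*

**Theorem 3.** *Rectilinear DPM(2,2) can be solved exactly in time $n^{O(\sqrt p)}$.*

**Theorem 4.** *Fix c and d with $c=1$ or $d=2$. For $0<\varepsilon\le1$, rectilinear DPM(c,d) has a deterministic $(1+\varepsilon)$-approximation running in time $n^{O(\varepsilon^{-d}\log^{d+1}(n/\varepsilon))}$.*

By Theorem 1, an $f(p)\,n^{o(\sqrt p)}$-time algorithm would solve k-Clique in time $f'(k)\,|V|^{o(k)}$. In this sense the exponent in Theorem 3 is optimal. As in [3], we state the consequence in terms of Clique because refutations of the Exponential Time Hypothesis have been announced (see [9]).

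Theorems 2 and 4 give a dichotomy. Unless all of NP can be solved in quasi-polynomial time, rectilinear DPM(c,d) has a quasi-polynomial approximation scheme if and only if $c=1$ or $d=2$.

Appending zero coordinates to the demand points does not change OPT. It therefore suffices to prove Theorem 1 for $c=d=2$, and Theorem 2 for $d=3$ and $c\in\{2,3\}$. Both reductions give demand points polynomially bounded positive integer *weights*, meaning multiplicities. These can be removed.

**Lemma 1.** *From an instance with integer coordinates and total weight $n\ge2$, one can construct an instance of n distinct unweighted integer points, with the same p, that has the following property. After its costs are divided by $n^3$, solutions can be converted in either direction with an additive loss of at most $1/n$.*

**Proof.** List the points with repetition as $x^1,\dots,x^n$, and replace $x^j$ by $n^3x^j-je_1$, where $e_1$ is the first unit vector. Convert supply points by $s\mapsto n^3s$ in one direction and by $s\mapsto(s+ne_1)/n^3$ in the other. Both maps preserve domination. Measured in the new scale, each increases the distance of a demand point by at most n. □

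We now put Clique in grid form. Clique is NP-complete [10] and W[1]-complete with respect to k [6]. Let H be a simple graph with vertex set V, and let $k\le|V|$. Let N be the maximum of $3|V|^2$ and a sufficiently large absolute constant. Identify $V\times V$ with a subset of $\{0,\dots,N\}$.

A *cell* is a pair $(i,j)\in\{2,\dots,2k\}^2$ whose entries are not both odd. There are $g\le3k^2\le N$ cells. A *link* leads from a cell $(i,j)$ to each of $(i+1,j)$ and $(i,j+1)$ that is a cell. Every cell chooses an input and an output in $V\times V$, subject to these rules:

1. In cell $(2i,2j)$, input and output are the same pair $(\alpha,\alpha')$. We require $\alpha=\alpha'$ if $i=j$, and that $\alpha\alpha'$ be an edge if $i\ne j$.
2. In cell $(2i,2j+1)$, input and output have the same first entry.
3. In cell $(2i+1,2j)$, input and output have the same second entry.

Let $R_u$ be the set of pairs $(\text{output},\,N-\text{input})$ allowed in cell u. A *valid choice* selects $(a_u,b_u)\in R_u$ for every u so that $a_u+b_v=N$ for every link $u\to v$.

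**Lemma 2.** *A valid choice exists if and only if H has a k-clique.*

**Proof.** The link condition says that the output of u is the input of v. By rules 2 and 3, the pair in cell $(2i,2j)$ then has the form $(\alpha_i,\alpha'_j)$. By rule 1, $\alpha_i=\alpha'_i$ and these k vertices are pairwise adjacent. Conversely, a clique defines such pairs, and they determine the inputs and outputs of the other cells. □

Table 1: Outline of the reduction to DPM(2,2).

| Grid problem | DPM(2,2) |
|---|---|
| cell u | gadget with one fixed and one movable supply point |
| pair $(a_u,b_u)$ | offset of the movable point |
| set $R_u$ | weights of the gadget's core points |
| link $u\to v$ | N demand points that the two gadgets must serve between them |

## 3 Construction of the gadget for each cell

Let $M=N^6$. The *site* of cell $u=(i,j)$ is

$$P_u=10M\,(i+2j,\,-2i-j).$$

Any two sites differ by $10M(m,m')$ for integers $m\equiv m'\pmod3$. The construction depends on the norm only through the constants in Table 2. In both cases $13\le\mu+1\le19$ and $\frac12\le\gamma\le4$. All constants hidden by O-notation in Sections 3–6 are absolute.

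Table 2: Constants for the two norms.

| | rectilinear | Euclidean |
|---|---|---|
| $\eta$ | 1 | 0 |
| $\nu$ | 1 | $9/\sqrt{181}$ |
| $\kappa=\lVert(9,9)\rVert$ | 18 | $9\sqrt2$ |
| $\mu=\lVert(9,10)\rVert-1$ | 18 | $\sqrt{181}-1$ |
| $\gamma=(\lVert(19,9)\rVert-20)/2$ | 4 | $(\sqrt{442}-20)/2$ |

The gadget of u consists of the following demand points, with coordinates relative to $P_u$:

1. The *anchor* $(9M,9M)$, of weight $N^{22}$.
2. The two *ballast points* $(-M,0)$ and $(0,-M)$. Each has weight $\beta$, an integer within 1 of $(\mu N^{14}+N^{10})/(1+\eta)$.
3. The *rail points* $(s,-M)$ and $(-M,s)$ for $s=1,\dots,N$, each of weight $N^8$.
4. The *core points* $(s,t)\in\{0,\dots,N\}^2$, with weights $w_u(s,t)$ defined next.

Let $\chi_u(a,b)$ be 0 if $(a,b)\in R_u$ and 1 otherwise. Section 4 specifies a linear form $\lambda_u(a,b)$ whose coefficients have absolute value at most 18. For $a,b\in\{0,\dots,N\}$ put

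$$q(a)=N^2a+\frac{\nu a(a+1)+\eta a(a-1)+(1-\eta)\mu a^2}{2},$$

$$F_u(a,b)=2+2ab+q(a)+q(b)+\lambda_u(a,b)-\tfrac12\chi_u(a,b).$$

Let $W_u(a,b)$ be an integer within 1 of $N^2F_u(a,b)/\kappa$. For a function f, taken to be 0 when an argument is negative, write

$$\nabla f(s,t)=f(s,t)-f(s-1,t)-f(s,t-1)+f(s-1,t-1).$$

The core weights are $w_u=\nabla W_u$.

**Lemma 3.** *The core weights are positive and sum to $O(N^5)$. The core points dominated by $P_u+(a,b)$ have total weight $W_u(a,b)$.*

**Proof.** The last assertion follows by telescoping, and $W_u(N,N)=O(N^5)$.

If $s,t\ge1$, then $\nabla F_u(s,t)=2-\frac12\nabla\chi_u(s,t)\ge1$. If exactly one of s and t is zero, then $\nabla F_u(s,t)\ge N^2-19$, because $q(a)-q(a-1)\ge N^2$. Finally, $\nabla F_u(0,0)\ge\frac32$. Hence $w_u\ge N^2/\kappa-4>0$ everywhere. □

## 4 Alignment of link points with gadgets

Let $u\to v$ be a link, with $P_u=(x_u,y_u)$ and $P_v=(x_v,y_v)$. We add the *link points*

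$$(x_u+s,\;y_v+N+1-s),\qquad s=1,\dots,N,$$

each of weight $N^2$. They lie below $P_u$ and to the left of $P_v$.

For offsets in $\{0,\dots,N\}$, the point $P_u+(a_u,b_u)$ dominates the first $a_u$ link points, and $P_v+(a_v,b_v)$ dominates the last $b_v$. Thus $\max(0,N-a_u-b_v)$ of them are dominated by neither.

The difference $P_v-P_u$ is $M(10,-20)$ or $M(20,-10)$. One end of the link, called *near*, is at distance about 10M from the link points. The other, called *far*, is at distance about 20M. In the first case v is near and we put $z_{uv}=b_v$. In the second case u is near and we put $z_{uv}=a_u$.

The forms $\lambda_u$ are defined by collecting terms in the identity

$$\sum_u\lambda_u(a_u,b_u)=-\sum_{u\to v}\bigl(10z_{uv}+\gamma a_u+\gamma b_v\bigr).\tag{1}$$

Each variable occurs in at most two links and is $z_{uv}$ in at most one. Its coefficient therefore has absolute value at most $10+2\gamma\le18$, as promised.

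Finally, set $p=2g\le6k^2$.

## 5 Sketch of proof

Call a solution *normal* if it consists of the g anchors and, for each cell u, one *movable point* $P_u+(a_u,b_u)$ with $a_u,b_u\in\{0,\dots,N\}$. The anchors and ballast points are heavy enough to make some optimal solution normal.

The core alone could not encode an arbitrary set $R_u$. The saving it offers is proportional to a cumulative weight, whose mixed differences are nonnegative. The rails remove this obstacle. When the movable point rises by b, each of the a points it serves on the lower rail pays b more, and symmetrically for the other rail. The resulting cost term $2ab$ has positive mixed differences. They are large enough that the core can cancel this term and leave behind the penalty $\frac12\chi_u$.

A link contributes $\gamma|N-a_u-b_v|$ together with linear terms, which the cores also cancel. The total cost is thus close to a fixed value for a valid choice, and noticeably larger otherwise.

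## 6 Proof details

We first determine which supply point serves each demand point.

**Lemma 4.** *In a normal solution, a core, rail or ballast point is served by the movable point of its gadget if that point dominates it, and otherwise by the anchor of its gadget. A link point is served by the first of the following that dominates it: the movable point of the near end, the movable point of the far end, the anchor of the near end. No anchor is at directional distance less than $(\mu+1)M$ from a ballast point.*

**Proof.** Every point involved has the form $M\xi+e$ with $\xi\in\mathbb Z^2$ and $e\in\{0,\dots,N\}^2$. Call $\xi$ its *coarse position*. Domination requires the coarse difference to be nonnegative, and it is guaranteed if both entries of that difference are positive. The distance is M times the norm of the coarse difference, up to $O(N)$. Since N is large, it suffices to compare coarse differences.

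For a core point, the differences to its own movable point and anchor are $(0,0)$ and $(9,9)$. For a point of the lower rail, or the lower ballast point, they are $(0,1)$ and $(9,10)$. Another gadget, displaced by $10M(m,m')$, can contain a dominating supply point only if $m\ge0$ and $m'\ge-1$. Since $m\equiv m'\pmod 3$, either $(m,m')=(1,1)$ or $\max(m,m')\ge2$. The coarse difference is then at least $(10,10)$ in both entries, or has an entry of at least 20. In either case its norm exceeds $\|(9,10)\|$. The other rail and ballast point are symmetric. This proves the first and last assertions.

For a link point, assume by symmetry that v is near. The coarse differences to sites are $10(m,m')$ with $m\equiv m'+1\pmod3$. A gadget can contain a dominating supply point only if $m,m'\ge0$. This leaves $(m,m')=(1,0),(0,2),(2,1)$, and pairs with an entry of at least 3.

The three points named in the lemma have differences $(10,0)$, $(0,20)$ and $(19,9)$, with norms $10<20<20+2\gamma\le28$. Every other nonnegative difference is at least $(20,10)$ in both entries, or has an entry of at least 29. Its norm therefore exceeds $\|(19,9)\|$. □

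**Lemma 5.** *There is a number C, computable to within 1 in polynomial time, such that every normal solution has cost*

$$C+N^8\Bigl(\tfrac12\sum_u\chi_u(a_u,b_u)+\gamma\sum_{u\to v}|N-a_u-b_v|\Bigr)+O(N^7).$$

**Proof.** For $0\le a,b,s\le N$ we have

$$\|(M+a,\,b)\|=M+a+\eta b+(1-\eta)\frac{b^2}{2M}+O(N^{-9}),\tag{2}$$

$$\|(9M-s,\,10M)\|=(\mu+1)M-\nu s+O(N^{-4}).\tag{3}$$

These are exact for the rectilinear norm and are Taylor expansions for the Euclidean norm. Fix a gadget u with offset $(a,b)$, and assign demand points as in Lemma 4. The anchor costs nothing.

*Ballast.* By (2) and the choice of $\beta$, the two ballast points cost

$$2\beta M+(\mu N^{14}+N^{10})(a+b)+N^8(1-\eta)\mu\,\frac{a^2+b^2}{2}+O(N^6).$$

*Rails.* If the anchor served all rail points, they would cost $C_0=2N^8\sum_{s=1}^N\|(9M-s,10M)\|$. For $s\le a$, the point $(s,-M)$ is served instead at distance $\|(a-s,M+b)\|$. By (2) and (3), its distance falls by

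$$\mu M-\nu s-b-\eta(a-s)+O(N^{-4}).$$

Summing over $s\le a$, the lower rail saves

$$\mu N^{14}a-N^8\Bigl(ab+\frac{\nu a(a+1)+\eta a(a-1)}2\Bigr)+O(N^5).$$

The other rail saves the same amount with a and b exchanged. The terms in $\mu N^{14}(a+b)$ cancel, so ballast and rails together cost

$$2\beta M+C_0+N^8\bigl(2ab+q(a)+q(b)\bigr)+O(N^6).\tag{4}$$

*Core.* A core point is at distance $O(N)$ if the movable point dominates it, and at distance $\kappa M+O(N)$ otherwise. By Lemma 3 the core costs

$$\kappa M\bigl(W_u(N,N)-W_u(a,b)\bigr)+O(N^6)=\kappa MW_u(N,N)-N^8F_u(a,b)+O(N^6).\tag{5}$$

Put $C_u=2\beta M+C_0+\kappa MW_u(N,N)-2N^8$. Adding (4) and (5), the gadget costs

$$C_u+N^8\bigl(\tfrac12\chi_u(a,b)-\lambda_u(a,b)\bigr)+O(N^6).\tag{6}$$

*Links.* Up to $O(N^4)$, the points of a link $u\to v$ cost

$$N^8\bigl(10z_{uv}+20(N-z_{uv})+2\gamma\max(0,N-a_u-b_v)\bigr).$$

Since $2\max(0,t)=t+|t|$, this equals

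$$N^8\bigl((20+\gamma)N-10z_{uv}-\gamma a_u-\gamma b_v+\gamma|N-a_u-b_v|\bigr).\tag{7}$$

Sum (6) over the at most N cells and (7) over the at most 2N links. The linear terms cancel by (1). The lemma follows, with C equal to $\sum_uC_u$ plus $(20+\gamma)N^9$ for each link. □

**Lemma 6.** *Some optimal solution is normal.*

**Proof.** Under either norm, the best supply point for a set of demand points is their coordinatewise maximum. So there is an optimal solution S in which every coordinate of every supply point is a coordinate of some demand point.

Compare S with the normal solution whose offsets are all zero. In that solution the ballast points cost $2g\beta M=O(N^{21})$. The rail, core and link points have total weight $O(N^{10})$ and cost $O(N^{16})$.

Omitting an anchor costs at least $N^{22}$, because S has integer coordinates. Hence S contains all g anchors and at most g other points. Since $\beta=\Theta(N^{14})$, the comparison also shows that the unweighted distances from the 2g ballast points to S sum to at most

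$$2gM+O(N^2).\tag{8}$$

Say that a point of S *helps* a gadget if its directional distance from one of the gadget's ballast points is less than $(\mu+1)M$. By Lemma 4, anchors help no gadget.

No point helps two gadgets. To see this, take one ballast point from each. If the sites differ by $\pm10M(1,1)$, these points differ, up to sign, by M times $(10,10)$, $(11,9)$ or $(9,11)$. Otherwise they differ by at least 19M in some coordinate. In both cases a point dominating both is at distance at least $(\mu+1)M$ from one of them.

Now consider the sum of the two ballast distances of a gadget u.

- With no helper, it is at least 26M.
- With one helper that does not dominate both ballast points, it is at least 13M.
- With one helper that dominates both, the helper is $P_u+(a,b)$ with $a,b\ge0$, and the sum is at least $2M+a+b$.
- With two or more helpers, it is at least 0.

There are at most g helpers, so the fourth case occurs no more often than the first. Unless every gadget is in the third case, the total is therefore at least $2gM+11M$, contradicting (8).

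So every gadget is in the third case, and (8) gives $a,b=O(N^2)$, which is less than M. Every demand coordinate is congruent modulo M to one of $0,\dots,N$. Hence $a,b\in\{0,\dots,N\}$, and S is normal. □

**Proof of Theorem 1.** All coordinates and weights are polynomially bounded. The real numbers used to define them are arithmetic expressions in square roots and are needed only to within 1. The construction therefore takes polynomial time. Let B be an integer within 2 of $C+N^8/4$.

If H has a k-clique, Lemmas 2 and 5 give $\mathrm{OPT}\le C+O(N^7)\le B-1$.

Otherwise no normal solution represents a valid choice, so the expression in parentheses in Lemma 5 is always at least $\frac12$. By Lemma 6,

$$\mathrm{OPT}\ge C+N^8/2-O(N^7)\ge B+1.$$

Lemma 1 now removes the weights, and B is scaled accordingly. □

## 7 Hardness of approximation in three dimensions

Minimum vertex cover is APX-complete on graphs of maximum degree three [1]. Let H be such a graph on the vertices $1,\dots,r$, with $r\ge100$ and no isolated vertices. Its minimum cover size $\tau$ satisfies $\tau\ge r/4$. One construction serves for both norms and for both $c=2$ and $c=3$.

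Create a *column* for each edge, shared by its two endpoints. Add private columns until each vertex has exactly three. Give the columns distinct positions among $10r,20r,\dots,30r^2$. Write $t_e$ for the position of edge e, and $t_{v,0}>t_{v,1}>t_{v,2}$ for the positions of the columns of v. Put

$$T=r^3,\qquad\Omega=T^9,\qquad h_i=T^{2i+1}\ \ (0\le i\le3),\qquad z_v=vh_3.$$

Table 3 lists the demand points. Hubs and ports are called *heavy*. There are 4r of them, and we set $p=4r$.

Table 3: Demand points for each vertex v, index $i\in\{0,1,2\}$, and edge e.

| point | coordinates | weight |
|---|---|---|
| hub of v | $(0,\ 0,\ z_v)$ | $2\Omega$ |
| port $(v,i)$ | $(t_{v,i},\ -t_{v,i},\ z_v+h_i)$ | $\Omega$ |
| test $(v,i)$ | $(1,\ 1-t_{v,i},\ z_v)$ | $\Omega/(Th_i)$ |
| test of e | $(t_e,\ 1-t_e,\ 0)$ | 1 |

**Lemma 7.** $\mathrm{OPT}\le(2r+\tau+\frac12)\Omega$.

**Proof.** Start with a supply point on each heavy point, and fix a minimum cover. For v in the cover, move the supply points of its three ports by $(0,1,0)$. For every other v, move the supply point of its hub by $(1,0,0)$. The heavy points cost $(2r+\tau)\Omega$.

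Test $(v,i)$ is dominated by the moved hub of v or by the moved port $(v,i)$, at distance at most $2h_i$. The test of an edge is dominated by a moved port in its column, at distance at most $rh_3+h_2\le T^8$. Each of the at most 5r tests thus costs at most $2\Omega/T$, and together they cost at most $\Omega/2$. □

**Lemma 8.** *From a solution of cost $D<4r\Omega$ one can find in polynomial time a vertex cover K with $(2r+|K|)\Omega\le D$.*

**Proof.** Each heavy point is served at distance less than 4r. Any two heavy points differ by at least 10r in some coordinate. So each has its own supply point, and there are no other supply points.

Call a hub *active* if its supply point exceeds it by at least 1 in the first coordinate. Call a port active if its supply point exceeds it by at least 1 in the second coordinate. Regard the hubs as having position 0. The supply point of a heavy point at position t then has first two coordinates in $[t,t+4r)\times[-t,-t+4r)$.

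For such a point to dominate the test of e, the first coordinate forces $t\ge t_e$ and the second forces $t\le t_e$. The second coordinate then also forces the port to be active. Hence the set K of vertices with an active port is a cover.

Test $(v,i)$ is served at distance less than $4rTh_i$. So its supply point belongs to a heavy point whose third coordinate differs from $z_v$ by less than

$$4rTh_i+4r<h_{i+1}/2.$$

That heavy point is the hub of v or a port $(v,j)$ with $j\le i$. If $j<i$, then $t_{v,j}\ge t_{v,i}+10r$, and the second coordinate of the supply point is too small. In the two remaining cases, domination requires the hub or the port $(v,i)$, respectively, to be active.

Thus each vertex has an active hub or three active ports. Its heavy points cost at least $2\Omega$, and at least $3\Omega$ if the vertex is in K. □

**Proof of Theorem 2.** Let $\varepsilon\le\frac14$. Remove the weights by Lemma 1, take a $(1+\varepsilon)$-approximate solution, and convert it back. By Lemma 7 it costs at most $(1+\varepsilon)(2r+\tau+1)\Omega$, which is less than $4r\Omega$. Since $r\le4\tau$, Lemma 8 gives a cover with

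$$|K|\le\tau+1+\varepsilon(2r+\tau+1)\le(1+9\varepsilon)\tau+2.$$

This is at most $(1+10\varepsilon)\tau$ once $r\ge8/\varepsilon$. Smaller graphs can be solved exhaustively. The reduction therefore preserves approximation schemes, and the theorem follows from [1]. □

## 8 An exact algorithm in two dimensions

From here on the norm is rectilinear. Let $\Gamma$ be the grid of at most $n^d$ points whose i-th coordinate, for every i, is the i-th coordinate of some demand point. A best supply point for a given set of demand points takes the maximum in each of the first c coordinates and a median in the others. So $\Gamma$ contains an optimal solution.

Let $c=d=2$. If $x\preceq s$, then $\delta(x,s)=(s_1+s_2)-(x_1+x_2)$. Order a set $S\subseteq\Gamma$ by coordinate sum, breaking ties arbitrarily. The first point of S that dominates x, if there is one, is a nearest one. We call it the *server* of x.

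Once this order is fixed, servers depend only on comparisons between coordinates. We may therefore draw each grid point at its pair of coordinate ranks in $\{1,\dots,n\}^2$, and each demand point at its pair of ranks minus $(\frac12,\frac12)$. The next lemma refers to this drawing.

We use Miller's theorem [14]: a plane triangulation with m vertices and nonnegative vertex weights has a simple cycle of length $O(\sqrt m)$ with at most two thirds of the weight strictly on each side.

**Lemma 9.** *Let $S\subseteq\Gamma$ have $q\ge1$ points. There are a simple polygon with $O(\sqrt q)$ vertices in $\{-1,\dots,4n\}^2$ and a set $Z\subseteq S$ of size $O(\sqrt q)$ with the following properties. At most $2q/3$ points of $S\setminus Z$ lie on each side of the polygon. Each point of $S\setminus Z$ lies strictly on the same side as all demand points of which it is the server.*

**Proof.** The *box* of s is $[0,s_1]\times[0,s_2]$. The *region* of s is the interior of its box minus all earlier boxes. It contains every demand point whose server is s. With any point x, it also contains the segment from x to s, except s itself. So a nonempty region is connected and has s in its closure.

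Draw the two axes from 0 to n. For each s in order, draw the parts of the top and right sides of its box that lie outside the earlier boxes. This adds at most two segments per point and creates no crossings. The boundary of every region is covered by the drawn segments.

Take as vertices all segment endpoints, all points of S, and the corners $(-1,-1)$, $(4n,-1)$, $(-1,4n)$ of an enclosing triangle. Subdivide the segments at these vertices, and complete the drawing to a straight-line triangulation on the same $O(q)$ vertices. Apply Miller's theorem with weight 1 on S and weight 0 elsewhere. The resulting cycle is our polygon.

Let Z consist of the points of S that lie on the cycle or whose regions meet it. An edge of the triangulation meets at most one region, so $|Z|=O(\sqrt q)$. The region of any other point s is connected and avoids the cycle, so it lies on the same side as s. □

**Proof of Theorem 3.** For $Y\subseteq X$ and $A\subseteq\Gamma$, let $f(Y,A,q)$ be the least cost of serving Y by A together with at most q further grid points. We want $f(X,\emptyset,p)$.

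If q is below a suitable constant, use exhaustive search. Otherwise try every polygon and every $Z\subseteq\Gamma$ of the sizes given in Lemma 9, and all $q_1,q_2\le2q/3$ with $q_1+q_2+|Z|\le q$. Let $Y_1$ be the part of Y inside the polygon and $Y_2$ the rest. Return the least value of

$$f(Y_1,A\cup Z,q_1)+f(Y_2,A\cup Z,q_2).$$

Every such value is at least $f(Y,A,q)$, because the two solutions can be united. Applying Lemma 9 to an optimal set of further points shows that some choice attains $f(Y,A,q)$.

A call with parameter q makes $n^{O(\sqrt q)}$ recursive calls. Since $\sum_{i\ge0}\sqrt{(2/3)^ip}=O(\sqrt p)$, the total time is $n^{O(\sqrt p)}$. □

## 9 An approximation scheme for the remaining cases

The hypothesis of Theorem 4 is used only in the following lemma.

**Lemma 10.** *Suppose $c=1$ or $c=d=2$. Let S be a finite nonempty subset of an axis-parallel cube Q. For each $i\le c$, choose a point of S with largest i-th coordinate. If $x\notin Q$ is dominated by a point of S, then it is dominated by a chosen point.*

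**Proof.** For $c=1$ this is immediate. For $c=d=2$, the point x lies to the left of Q or below Q. In the first case every point of S is large enough in the first coordinate, so the highest one dominates x. In the second case the rightmost one does. □

**Proof of Theorem 4.** We obtain the ratio $1+4\varepsilon$, which suffices after rescaling $\varepsilon$. Assume $p<n$, since otherwise $\mathrm{OPT}=0$.

*Rounding.* Guess the largest distance $\Delta$ paid by a demand point in an optimal grid solution. There are at most $n^{d+1}$ candidates, and the correct one satisfies $\Delta\le\mathrm{OPT}\le n\Delta$.

Round all demand coordinates up to multiples of $\varepsilon\Delta/(dn)$. Rounding an optimal solution up in the same way preserves domination, so the optimum grows by at most $\varepsilon\Delta$. Conversely, a solution of the rounded instance serves the original points at an extra cost of at most $\varepsilon\Delta$.

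Rescale so that the rounding unit is 1. The optimum is now at most $2dn^2/\varepsilon$. In each coordinate, shorten every gap between consecutive demand values that exceeds $K=\lceil5dn^2/\varepsilon\rceil$ to length K. This preserves domination between grid points, and each distance between them is either unchanged or at least K both before and after. It therefore preserves the optimum and the cost of every 2-approximate grid solution.

We may thus assume that the demand points, now possibly repeated, are integer points in $[0,U)^d$, where $U=O(n^3/\varepsilon)$ is a power of two. Let $S\subseteq\Gamma$ be optimal for this instance.

*Dissection.* Translate all points by $(\theta,\dots,\theta)$, with $\theta$ uniform in $\{0,\dots,U-1\}$. Divide $[0,2U)^d$ recursively into half-open dyadic cubes, down to side 1. Let $L=\log_2(2U)$, and let m be the least power of two with $m\ge2dL/\varepsilon$.

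The *tiles* of a dyadic cube D of side $\ell$ are its dyadic subcubes of side $\max(1,\ell/m)$. For each tile that meets S, choose points of S as in Lemma 10. Let $E(D)$ be the set of all these points, so that $|E(D)|\le2m^d$.

Let x be a demand point and s a nearest point of S. Let D be the smallest dyadic cube containing both, and $\ell$ its side. If the tiles of D have side 1, then $s\in E(D)$. Otherwise x and s lie in different children of D, and hence in different tiles, so Lemma 10 applies to the tile of s. In either case some $s'\in E(D)$ satisfies

$$\delta(x,s')\le\delta(x,s)+d\ell/m,$$

with no loss when $\ell=1$.

For each of the L values $\ell\ge2$, the cube D has side $\ell$ only if the grid of side $\ell/2$ separates x from s. This has probability at most $2\delta(x,s)/\ell$. The expected loss for x is therefore at most

$$\frac{2dL}{m}\,\delta(x,s)\le\varepsilon\,\delta(x,s).$$

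So for some $\theta$, restricting each x to the sets $E(D)$ with $x\in D$ increases the total cost by a factor of at most $1+\varepsilon$. The algorithm tries every $\theta$.

*Recursion.* For a dyadic cube D, a set $A\subseteq\Gamma$ of points already opened, and a budget q, define $f(D,A,q)$ as follows. Try every $E\subseteq\Gamma\cap D$ with $|E|\le\min(q,2m^d)$.

- If D has side 1, evaluate the cost of serving its demand points by $A\cup E$.
- Otherwise try all budgets $q_j$ for the children $D_j$ with $\sum_jq_j\le q-|E|$, and evaluate $\sum_jf(D_j,A\cup E,q_j)$.

Let $f(D,A,q)$ be the least value found. Start at the root with $A=\emptyset$ and $q=p$.

Any sequence of choices opens at most p points, and its value is an upper bound on their cost. One admissible sequence takes

$$E=E(D)\setminus A,\qquad q_j=|(S\cap D_j)\setminus(A\cup E)|,$$

since these choices maintain $q\ge|(S\cap D)\setminus A|$. This sequence makes every $E(D)$ with $x\in D$ available to x. Hence the algorithm finds a $(1+\varepsilon)$-approximation of the rounded instance. In the original instance it costs at most

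$$(1+\varepsilon)(\mathrm{OPT}+\varepsilon\Delta)+\varepsilon\Delta\le(1+4\varepsilon)\,\mathrm{OPT}.$$

Over all guesses, we return the solution that is cheapest in the original instance. The recursion has depth $L+1$ and branches $n^{O(m^d)}$ ways, so the running time is $n^{O(m^dL)}$. This is the claimed bound. □

## 10 Conclusions and Future Work

With at least two directional coordinates, and under either distance, directional p-median is not fixed-parameter tractable in p unless FPT = W[1]. From dimension three on, it also has no polynomial-time approximation scheme unless P = NP. For $c=d\ge3$ this separates it from container selection [15], although the two problems have the same optimal solutions under rectilinear distance.

The main remaining question is whether the scheme of Theorem 4 can be made polynomial, particularly for $c=d=2$. We also leave open whether a constant approximation ratio is achievable in polynomial time in three dimensions, and the complexity of solving the case $c=1$, $d=2$ exactly.
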